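# Exact Laplace inversion of the estimated survival probability for a pure-jump Lévy process

Claude

*Autonomous unpublished manuscript*

## Abstract

For a Lévy risk model observed at low frequency, Cai, Guo & You estimate the Laplace transform of the survival probability and invert it with a regularised operator. We ask whether regularisation is needed. The estimated transform has an explicit exact inverse. Under the safety loading condition, we prove that this inverse is consistent on a bounded interval if and only if the Lévy measure is finite. For every infinite Lévy measure, its error almost surely exceeds any power of the sample size infinitely often, and we find the exact upper growth rate of the logarithm of the error. Under regular variation assumptions on the small claims, the same rate holds in probability. For inverse Gaussian and tempered stable claims, the normalised logarithm of the error has the limiting distribution function $(x/\pi)\sin(\pi/x)$, $x\ge1$.

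## Keywords

Survival probability; Laplace inversion; Infinite activity; Zeros of exponential sums; Extreme order statistics

## JEL classification

G22; C14

## 1. Introduction

Let the reserve of an insurer at time $t$ be

$$X_t=u+ct-J_t,\qquad t\ge0 \tag{1.1}$$

with initial capital $u\ge0$ and premium rate $c>0$. The claims form a driftless subordinator $J$ with Lévy measure $\nu$ and Laplace exponent

$$\psi(s)=\int_0^\infty(1-e^{-sx})\,\nu(dx) \tag{1.2}$$

Our standing assumption is the safety loading condition $\mu=\int_0^\infty x\,\nu(dx)<c$. We wish to estimate the survival probability

$$\Phi(u)=\mathbf P(X_t\ge0\text{ for all }t\ge0)$$

from the increments $Y_i=J_{ih}-J_{(i-1)h}$, $i=1,\dots,n$, where $h>0$ is fixed.

In Cai *et al.* (2018), the empirical Laplace transform of the increments is substituted into the Pollaczek–Khinchin formula. Following Mnatsakanov *et al.* (2008) and Shimizu (2012), the authors then apply the regularised inversion of Chauveau *et al.* (1994). Under moment and smoothness conditions they bound the integrated squared error by $O_P(1/\log n)$. In Zhang & Yang (2014), a Fourier method is used for the same sampling scheme. In den Boer & Mandjes (2017), a truncated Bromwich integral gives the pointwise rate $n^{-1/2}\log n$ for the equivalent queueing problem with compound Poisson input. In Buchmann & Grübel (2003), the claim size distribution of a compound Poisson process is estimated without smoothing, by a convolution logarithm of the empirical distribution. Their estimator converges at rate $n^{-1/2}$ on bounded intervals.

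In this paper, we ask which function has the estimate of Cai *et al.* as its Laplace transform, and whether that function estimates $\Phi$. For compound Poisson claims it does, as the work of Buchmann & Grübel would suggest. Our main result is that it fails for **every** infinite Lévy measure, however slowly $\nu(x,\infty)$ diverges as $x\downarrow0$. We also determine the size of the failure.

The dividing line differs from the usual one between regular and ill-posed problems. Optimal rates for estimating a Lévy measure depend on the decay of the characteristic function (Neumann & Reiß, 2009). For some processes of infinite activity, including gamma processes with a small shape parameter, the tail of $\nu$ can be estimated away from the origin at rate $n^{-1/2}$ (Nickl & Reiß, 2012). Yet the exact inverse explodes much faster for gamma claims than for tempered stable claims, whose characteristic function decays faster than any power.

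The explosion is caused by complex zeros of the empirical Laplace transform. Three ideas in the proofs have earlier sources. Locating zeros of an exponential sum by aligning its phases goes back to Bohr (see Moreno, 1973). Zeros governed by extreme order statistics occur in the random energy model (Kabluchko & Klimovsky, 2014). Isolating one zero with a high power of a kernel is a device from prime number theory (Turán, 1984).

Section 2 constructs the exact inverse and section 3 states the results. Section 4 works out the standard claim models, and section 5 concludes. The proofs are collected in the Appendix.

## 2. Construction of the Estimator

### 2.1. Preliminaries: general notation

- $a=ch$, $\rho=\mu/c$, $\bar Y=n^{-1}\sum_iY_i$ and $\tilde\rho_n=\bar Y/a$.
- $Y_{(1)}\le\dots\le Y_{(n)}$ are the ordered increments. We write $F$ both for the law of $Y_1$ and for its distribution function.
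- $\phi(s)=\mathbf Ee^{-sY_1}=e^{-h\psi(s)}$ and $\phi_n(s)=n^{-1}\sum_ie^{-sY_i}$.
- $L_M$ is the Laplace transform of a function or measure $M$ on $[0,\infty)$.
- $\|M\|_B=(\int_0^B|M(u)|^2du)^{1/2}$, where $0<B<\infty$.
- $\operatorname{Log}$ is the principal logarithm, and $U\lesssim V$ means $U\le CV$ with $C$ independent of $n$ and of the running variables.
- $T_1<T_2<\cdots$ are the points of a unit-rate Poisson process on $(0,\infty)$.

### 2.2. Estimator

The Pollaczek–Khinchin formula and its empirical version from Cai *et al.* (2018) are

$$L_\Phi(s)=\frac{a-h\mu}{as+\log\phi(s)},\qquad \widetilde L_\Phi(s)=\frac{a-\bar Y}{as+\log\phi_n(s)} \tag{2.1}$$

A non-degenerate empirical distribution is not infinitely divisible, so $-\log\phi_n$ is in general not a Laplace exponent. Nevertheless, $\widetilde L_\Phi$ can be inverted.

Let $n_0$ be the number of observations equal to $Y_{(1)}$, and put

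$$b=a-Y_{(1)},\qquad q=\frac1{n_0}\sum_{i:\,Y_i>Y_{(1)}}\delta_{Y_i-Y_{(1)}},\qquad \ell=\sum_{k\ge1}\frac{(-1)^{k-1}}k\,q^{*k}$$

Since $\bar Y\to h\mu<a$, almost surely $b>0$ for all large $n$.

**Definition 2.1** If $b>0$, the exact inverse is

$$\Phi_n(u)=\frac{a-\bar Y}{b}\sum_{k\ge0}\frac1{k!}\int_{[0,u]}\Big(\frac{x-u}{b}\Big)^k\Big(\frac n{n_0}\Big)^{(u-x)/b}\ell^{*k}(dx),\qquad u\ge0 \tag{2.2}$$

where $\ell^{*0}=\delta_0$. If $b\le0$, we set $\Phi_n=0$.

The measure $q$ has finitely many atoms, all at positive points. Hence (2.2) is a finite sum on each bounded interval.

**Proposition 2.2** If $b>0$, then $\Phi_n$ is the unique continuous function on $[0,\infty)$ whose Laplace transform converges absolutely and equals $\widetilde L_\Phi(s)$ for all large $s$.

**Remark 2.3** Cai *et al.* treat $u=0$ separately, using $1-\tilde\rho_n$. Formula (2.2) gives this value as soon as one observation period is free of claims.

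Now suppose that $\nu(0,\infty)=\infty$. Then $F$ is continuous (Sato, 1999, Theorem 27.4), so the observations are almost surely distinct. Define

$$d_k=Y_{(k+1)}-Y_{(1)},\qquad Q_n(s)=\sum_{k=1}^{n-1}e^{-sd_k}$$

For $n\ge3$, let $\sigma_n$ be the unique positive solution of

$$Q_n(\sigma_n)=1 \tag{2.3}$$

Thus $\sigma_n$ is the value of $s$ at which the smallest observation contributes exactly half of $\phi_n(s)$.

## 3. Asymptotic Properties of the Estimator

We begin with finite activity, which is the easy direction.

**Theorem 3.1** Suppose that $\nu(0,\infty)<\infty$, and let $B>0$. Then $\sup_{u\le B}|\Phi_n(u)-\Phi(u)|\to0$ almost surely. If also $\int x^2\nu(dx)<\infty$, this supremum is $O_P(n^{-1/2})$.

**Remark 3.2** Cai *et al.* assume that $\Phi'$ is bounded by a polynomial. The first two terms of the Pollaczek–Khinchin series give

$$\Phi(u)-\Phi(0)\ge\frac{1-\rho}c\int_0^u\nu(x,\infty)\,dx$$

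so their assumption forces $\nu$ to be finite. Under the conditions of their main theorem, the exact inverse therefore has integrated squared error $O_P(1/n)$.

Our main result needs no regularity of $\nu$.

**Theorem 3.3** Suppose that $\nu(0,\infty)=\infty$, and let $B>0$. Then, almost surely,

$$\frac{\sigma_n}{\log n}\to\infty\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{\log\|\Phi_n-\Phi\|_B}{\sigma_n}=B \tag{3.1}$$

Moreover, there is no $K$ for which $\|\Phi_n-\Phi\|_B=O_P(n^K)$.

**Corollary 3.4** For any $B>0$, $\|\Phi_n-\Phi\|_B\xrightarrow{P}0$ if and only if $\nu$ is finite.

When the small claims behave regularly, the upper limit in (3.1) becomes a limit in probability.

**Theorem 3.5** Suppose that $\nu(0,\infty)=\infty$ and that one of the following holds:

- (i) $s\psi'(s)\to0$ as $s\to\infty$;
- (ii) $s\psi'(s)\to\alpha\in(0,\infty)$ as $s\to\infty$;
- (iii) $\nu(x,\infty)$ is regularly varying at $0$ with index $-\beta$, where $0<\beta<1$.

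Then, for every $B>0$,

$$\frac{\log\|\Phi_n-\Phi\|_B}{\sigma_n}\xrightarrow{P}B \tag{3.2}$$

In case (ii), define $t_n$ by $n\phi(t_n)=\Gamma(1+\alpha h)$. Then $(Bt_n)^{-1}\log\|\Phi_n-\Phi\|_B$ converges in distribution to the positive solution $S$ of

$$\sum_{k\ge2}\exp\Big\{-S\big(T_k^{1/(\alpha h)}-T_1^{1/(\alpha h)}\big)\Big\}=1 \tag{3.3}$$

In case (iii), define $t_n$ by $h(1-\beta)\psi(t_n)=\log n$. Then

$$\lim_{n\to\infty}\mathbf P\big(\log\|\Phi_n-\Phi\|_B\le xBt_n\big)=\frac x\pi\sin\frac\pi x,\qquad x\ge1 \tag{3.4}$$

Some condition on $\nu$ is needed for (3.2).

**Proposition 3.6** For any $c,h>0$ there is an infinite Lévy measure with bounded support and $\mu<c$ for which (3.2) fails for every $B>0$.

## 4. Examples

We apply the theorems to four claim models, assuming $\mu<c$ in each.

First, take the compound Poisson model with exponential claims that is simulated in Cai *et al.* (2018). By Theorem 3.1, the exact inverse converges at rate $n^{-1/2}$ on bounded intervals, with no tuning parameter.

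Next, take the tempered stable measure $\nu(dx)=Kx^{-1-\beta}e^{-\lambda x}dx$ with $0<\beta<1$. The value $\beta=1/2$ gives inverse Gaussian claims. Case (iii) applies, with

$$t_n\sim\Big(\frac{\beta\log n}{hK\,\Gamma(2-\beta)}\Big)^{1/\beta} \tag{4.1}$$

The limit law (3.4) depends on none of the model parameters. Table 1 gives some of its values.

**Table 1.** The limiting distribution function in (3.4).

| $x$ | 1 | 1.2 | 1.5 | 2 | 3 | 4 | 6 |
|---|---|---|---|---|---|---|---|
| $(x/\pi)\sin(\pi/x)$ | 0 | 0.191 | 0.413 | 0.637 | 0.827 | 0.900 | 0.955 |

For gamma claims, $\nu(dx)=\alpha x^{-1}e^{-\lambda x}dx$ and $\psi(s)=\alpha\log(1+s/\lambda)$. Case (ii) applies, with

$$t_n\sim\lambda\Big(\frac n{\Gamma(1+\alpha h)}\Big)^{1/(\alpha h)} \tag{4.2}$$

A shorter sampling interval makes the explosion faster. For $\alpha=1$ and $h=0.1$, the logarithm of the error is of order $n^{10}$.

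Finally, let $\nu(dx)=dx/(x\log(1/x))$ near the origin, so that the activity is only just infinite. Case (i) applies and $F$ is slowly varying at $0$. Since $\sigma_n\ge(\log2)/Y_{(3)}$, even the logarithm of the error grows in probability faster than every power of $n$.

## 5. Conclusions

The empirical Pollaczek–Khinchin transform can be inverted consistently without regularisation exactly when the claims are compound Poisson. Under infinite activity, the upper growth rate of the error is determined by the observable quantity $\sigma_n$. In the three infinite-activity models of section 4, the explosion becomes faster as the small claims become rarer.

For an arbitrary infinite Lévy measure we have proved explosion along subsequences. Proposition 3.6 shows that the rate $\sigma_n$ need not hold along the whole sequence. We have not determined whether the error always tends to infinity in probability.

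## Appendix

**Proof of Proposition 2.2:** We have $\phi_n(s)=(n_0/n)e^{-sY_{(1)}}(1+L_q(s))$. For large $s$, $L_q(s)<1$ and $L_\ell(s)=\log(1+L_q(s))$. With $\gamma=b^{-1}\log(n/n_0)$, it follows that

$$as+\log\phi_n(s)=b(s-\gamma)+L_\ell(s)$$

The $k$th term of the sum in (2.2) is continuous and has Laplace transform $(-L_\ell(s)/b)^k(s-\gamma)^{-k-1}$. For large $s$,

$$L_{|\ell|}(s)\le-\log(1-L_q(s))<b(s-\gamma)$$

so we may integrate term by term, with absolute convergence. The geometric series sums to $\widetilde L_\Phi(s)$. Uniqueness is the uniqueness theorem for Laplace transforms. ∎

**Proof of Theorem 3.1:** Let $p=\mathbf P(Y_1=0)>0$. On the disc $|z-p|\le p/2$, the function $\operatorname{Log}$ is Lipschitz and bounded by some $C_0$. Fix $\sigma>2C_0/a$ such that $\phi(\sigma)-p<p/4$.

Let $p_n$ be the proportion of zero observations. For $\operatorname{Re}s\ge\sigma$ we have $|\phi_n(s)-p_n|\le\phi_n(\sigma)-p_n$, and similarly for $\phi$. Hence, almost surely for large $n$, both $\phi_n$ and $\phi$ map this half-plane into the disc. Both denominators in (2.1) are then analytic there and have modulus at least $a|s|/2$. Subtracting gives

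$$\Big|\widetilde L_\Phi(s)-L_\Phi(s)-\frac{\rho-\tilde\rho_n}s\Big|\lesssim\frac{|\tilde\rho_n-\rho|+|\phi_n(s)-\phi(s)|}{|s|^2},\qquad\operatorname{Re}s\ge\sigma$$

By the Bromwich formula, with the line of integration moved to $\operatorname{Re}s=\sigma$,

$$\sup_{u\le B}|\Phi_n(u)-\Phi(u)|\lesssim|\tilde\rho_n-\rho|+\int_{\mathbb R}\frac{|\phi_n(\sigma+i\xi)-\phi(\sigma+i\xi)|}{\sigma^2+\xi^2}\,d\xi$$

Almost surely the empirical law converges weakly, so the integral tends to zero by dominated convergence. Its expectation is $O(n^{-1/2})$. Finally, $\tilde\rho_n\to\rho$ almost surely, and $\tilde\rho_n-\rho=O_P(n^{-1/2})$ when the variance is finite. ∎

From now on $\nu$ is infinite. Then $F$ is continuous and $F(0)=0$. Also $F(y)>0$ for every $y>0$, since otherwise $\phi(s)\le e^{-sy}$, which contradicts $\psi(s)/s\to0$. In particular, $Y_{(3)}\to0$ and $b\to a$ almost surely.

We take $n$ so large that $\bar Y<a$ and $b\ge a/2$, and write

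$$W=\frac{\Phi_n}{a-\bar Y},\qquad f=1+Q_n,\qquad A=\sum_kd_ke^{-\sigma_nd_k},\qquad\Lambda_n=\log n+\log(1+1/d_1)$$

For $\operatorname{Re}s>\sigma_n$ we have $|Q_n(s)|<1$, so we may define

$$D(s)=bs-\log n+\operatorname{Log}f(s)$$

By Proposition 2.2, $L_W=1/D$ for large $\operatorname{Re}s$. Since $a-\bar Y\to a-h\mu>0$ and $0\le\Phi\le1$, it is enough to bound $\sup_{[0,B]}|W|$ from above and $\int_0^B|W|$ from below.

For the proof of Theorem 3.3 we need four lemmas. The first gives the upper bound.

**Lemma A.1** Almost surely, $\Lambda_n=o(\sigma_n)$ and $|\log A|=o(\sigma_n)$. Moreover, for all large $n$,

$$|W(u)|\lesssim e^{(\sigma_n+1)u},\qquad u\ge0$$

**Proof:** For $y>0$, (2.3) gives $1\ge(\#\{i:Y_i\le y\}-1)e^{-\sigma_ny}$. Hence $\liminf\sigma_n/\log n\ge1/y$, and so $\log n=o(\sigma_n)$. It also gives

$$e^{-\sigma_nd_2}\le1-e^{-\sigma_nd_1}\le\sigma_nd_1$$

Thus $\log(1/d_1)\le\log\sigma_n+\sigma_nd_2=o(\sigma_n)$. Since $d_1\le A\le n/\sigma_n$, we have $|\log A|\le\Lambda_n$ for large $n$.

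For $\operatorname{Re}s\ge\sigma_n+1$ we have $|Q_n(s)|\le e^{-d_1}$, and therefore

$$|D(s)-bs|\le\log n-\log(1-e^{-d_1})\le\Lambda_n \tag{A.1}$$

On this half-plane $1/D(s)-1/(bs)$ is thus analytic and $O(\Lambda_n|s|^{-2})$. The bound on $W$ follows from

$$W(u)=\frac1b+\frac1{2\pi i}\int_{\operatorname{Re}s=\sigma_n+1}\Big(\frac1{D(s)}-\frac1{bs}\Big)e^{su}\,ds \tag{A.2}$$

∎

The second lemma shows that this bound is nearly attained if the important terms of $Q_n$ can be made almost negative at the same frequency.

**Lemma A.2** Let $0<\delta<B/6$. There are constants $\varepsilon,\omega_0>0$, depending only on $a$, $B$ and $\delta$, such that the following holds almost surely for all large $n$. Suppose that some $\omega\in[\omega_0,\sigma_n]$ and some real $\xi$ with $|\xi|\le e^{\delta\sigma_n}$ satisfy

$$\sum_kd_ke^{-\sigma_nd_k}\big(e^{2\omega d_k}-1\big)\le\frac A4 \tag{A.3}$$

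$$\sum_k(1+\omega d_k)\,e^{-\sigma_nd_k}\,\big|1+e^{-i\xi d_k}\big|\le\varepsilon\omega A \tag{A.4}$$

Then $\int_0^B|W(u)|\,du\ge e^{(B-6\delta)\sigma_n}$.

**Proof:** Let $\kappa(z)=(\sinh z)/z$. Then $|\kappa(z)|\le e^{|\operatorname{Re}z|}$ and $|\kappa(x+iy)|^2=(\sinh^2x+\sin^2y)/(x^2+y^2)$. Hence there is an absolute constant $c_0\in(0,1)$ such that

$$|\kappa(z)|\le(2+|z|)^{-c_0}\qquad\text{for }|\operatorname{Re}z|\le\tfrac1{25},\ |\operatorname{Im}z|\ge\tfrac12 \tag{A.5}$$

Fix $\varepsilon\le1/100$ with $16\varepsilon B\le c_0\delta$, and put $\eta=4\varepsilon$. The constants below depend only on $a$, $B$ and $\delta$. We take $\omega_0$ large, and in particular $\varepsilon\omega_0>1$.

*Step 1: a simple zero of $f$.* Put $s_1=\sigma_n+i\xi$. By (2.3),

$$f(s_1)=\sum_ke^{-\sigma_nd_k}(1+e^{-i\xi d_k})$$

and by the definition of $A$,

$$f'(s)-A=-\sum_kd_ke^{-\sigma_nd_k}\Big[e^{-i\xi d_k}\big(e^{-(s-s_1)d_k}-1\big)+\big(1+e^{-i\xi d_k}\big)\Big]$$

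So (A.3) and (A.4) give $|f(s_1)|\le\varepsilon\omega A$, and $|f'-A|\le A/2$ on the disc $|s-s_1|\le2\omega$. Rouché's theorem, with comparison function $A(s-s_1)$, gives a zero $s_0$ of $f$ with $|s_0-s_1|<3\varepsilon\omega$. In the variable $z=(s-s_0)/\omega$, we have on the same disc

$$f(s)=A\omega\,z\,g(z),\qquad |g(z)-1|\le\tfrac12$$

with $g$ analytic. The disc misses the real axis, where $f'<0$. Hence $|\xi|>2\omega$.

*Step 2: continuation of $D$.* The line $\operatorname{Re}z=\eta$ lies in $\operatorname{Re}s\ge\sigma_n+\varepsilon\omega>\sigma_n+1$. Let $\mathcal R$ be the rectangle $|\operatorname{Re}z|\le\eta$, $|\operatorname{Im}z|\le1/2$, slit along $[-\eta,0]$. It lies in $|s-s_1|\le\omega$. On $\mathcal R$, the function $D$ continues analytically from the right-hand side as

$$D(s)=D_0+b\omega z+\operatorname{Log}z+\operatorname{Log}g(z),\qquad D_0=bs_0-\log n+\log(A\omega) \tag{A.6}$$

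There $|\operatorname{Im}D|\ge b|\xi|/2-4\ge b|\xi|/4$. Since $|s_0|\le3\sigma_n|\xi|$, we obtain

$$|D(s)|\gtrsim|s_0|/\sigma_n\qquad\text{on }\mathcal R \tag{A.7}$$

Let $\mathcal C$ be the line $\operatorname{Re}z=\eta$, with the right-hand side of $\mathcal R$ replaced by its other three sides. We claim that

$$\Big|\frac1{D(s)}-\frac1{D_0}\Big|\lesssim\frac{\omega(1+|z|)^2}{|s_0|^2}\qquad\text{on }\mathcal C \tag{A.8}$$

Indeed, (A.3) implies $-Q_n'\ge3A/4$ on $[\sigma_n,\sigma_n+2\omega]$, and $|f'(s)|\le5A/4$ for $\operatorname{Re}s\ge\sigma_n-2\omega$. Therefore, on $\operatorname{Re}z=\eta$,

$$\tfrac34\varepsilon\omega A\le1-Q_n(\sigma_n+\varepsilon\omega)\le|f(s)|\le\tfrac54A\omega|z|$$

Together with (A.6), this gives $|D-D_0|\lesssim\omega(1+|z|)$ on all of $\mathcal C$. On $\mathcal C$ we also have $\operatorname{Re}s\ge\sigma_n/2$. By Lemma A.1, (A.1) and (A.6), both $D(s)-bs$ and $D_0-bs_0$ are $o(\sigma_n)$, uniformly. Thus $|D_0|\gtrsim|s_0|$ and $|D(s)|\gtrsim|s|\ge|s_0|/(1+2|z|)$, which proves (A.8).

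*Step 3: isolating the zero.* Let $N=\lfloor\delta\omega\rfloor$, and let $\chi$ be the density of a sum of $N$ independent uniform variables on $[-1/\omega,1/\omega]$. It vanishes outside $[-\delta,\delta]$, is bounded by $\omega$, and has two-sided Laplace transform $\kappa(\,\cdot\,/\omega)^N$. Put $u=B-\delta$. Fourier inversion of $\chi$ and Fubini's theorem, justified by Lemma A.1, give

$$I:=\int_0^\infty W(v)e^{-s_0v}\chi(u-v)\,dv=\frac\omega{2\pi i}\int_{\operatorname{Re}z=\eta}\Big(\frac1{D(s)}-\frac1{D_0}\Big)\kappa(z)^Ne^{\omega uz}\,dz$$

Subtracting $1/D_0$ changes nothing, because its contribution is $\chi(u)/D_0=0$.

By (A.7), we may deform the line into $\mathcal C$ together with the two banks of the slit. On the left-hand side of $\mathcal R$ we use $|\kappa|\le e^\eta$, and on the rest of $\mathcal C$ we use (A.5). By (A.8), the contribution of $\mathcal C$ is at most a constant times

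$$\frac{\omega^2}{|s_0|^2}\Big(e^{-\eta\omega(B-2\delta)}+2^{-c_0N}e^{\eta\omega B}\Big) \tag{A.9}$$

Since $\eta B\le c_0\delta/4$, the bracket decreases exponentially in $\omega$.

Let $D_\pm(x)$ be the boundary values of $D$ at $s_0-x$ on the two banks. They differ by $2\pi i$, so the slit contributes, up to sign,

$$\int_0^{\eta\omega}\frac{\kappa(x/\omega)^Ne^{-ux}}{D_+(x)D_-(x)}\,dx \tag{A.10}$$

The numerator lies between $e^{-Bx}$ and $1$. By (A.7), the range $x<\sigma_n^{-3}$ contributes $O(\sigma_n^{-1}|s_0|^{-2})$. On the remaining range, (A.6) gives

$$|D_\pm(x)-bs_0|\le b\eta\sigma_n+o(\sigma_n)\le b|s_0|/10$$

so the real part of $(bs_0)^2/(D_+D_-)$ is at least $1/2$. The modulus of (A.10) is therefore at least a positive constant times $|s_0|^{-2}$. For large $\omega_0$ this dominates (A.9), and $|I|\gtrsim|s_0|^{-2}$.

On the other hand, $|I|\le\omega\,e^{-(B-2\delta)\operatorname{Re}s_0}\int_0^B|W|$. Hence

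$$\log\int_0^B|W|\ge(B-2\delta)(1-3\varepsilon)\sigma_n-2\delta\sigma_n-O(\log\sigma_n)\ge(B-6\delta)\sigma_n$$

for large $n$. ∎

The three smallest observations can be enough to produce (A.3) and (A.4). For $0<\vartheta<1/2$, define the event

$$E_n(\vartheta)=\Big\{\frac{d_1}{d_2}\notin(\vartheta,1-\vartheta),\quad\sum_{k\ge3}e^{-d_k/(4d_2)}\le\vartheta\Big\}$$

**Lemma A.3** For every $\varepsilon>0$ there is $\vartheta$ such that, on $E_n(\vartheta)$, (A.3) and (A.4) hold with $\omega=1/(20d_2)\le\sigma_n$ and some $\xi\in(0,2\pi/d_1]$.

**Proof:** Put $x=\sigma_nd_2$, $r_k=d_k/d_2$ and $\tau=r_1$. By (2.3), $2e^{-x}\le1$. Thus $x\ge\log2$ and $\omega\le\sigma_n$. For $r\ge1$ we then have $(x-\frac1{10})r\ge x+\frac r2-1$. Hence, on $E_n(\vartheta)$,

$$\sum_{k\ge3}(1+r_k)e^{-(x-1/10)r_k}\le C\vartheta e^{-x} \tag{A.11}$$

with an absolute constant $C$. Also $Ad_2\ge e^{-x}$.

In (A.3), the terms $k=1,2$ contribute at most $(e^{1/10}-1)A$ and the others at most $C\vartheta A$. This proves (A.3) for small $\vartheta$.

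For (A.4), take $\xi=y/d_2$, where $y$ is an odd multiple of $\pi$. The term $k=2$ vanishes, the terms $k\ge3$ contribute at most $2C\vartheta e^{-x}$, and the right-hand side is at least $\varepsilon e^{-x}/20$. It remains to make $e^x|1+e^{-i\tau y}|$ small. For small $\vartheta$, (2.3) and (A.11) give

$$e^{-x}\le1-e^{-\tau x}\le2e^{-x} \tag{A.12}$$

Suppose that $\tau\ge1-\vartheta$. Then (A.12) gives $1\le3e^{-x/2}$, so $e^x\le9$. The choice $y=\pi$ yields $e^x|1+e^{-i\tau y}|\le9\pi\vartheta$.

Suppose that $\tau\le\vartheta$. The first inequality in (A.12) gives $xe^x\ge1/\vartheta$, so $x$ is large when $\vartheta$ is small. The second then gives $\tau x\le4e^{-x}$. Let $y$ be an odd multiple of $\pi$ nearest to $\pi/\tau$. Then $e^x|1+e^{-i\tau y}|\le\pi\tau e^x\le4\pi/x$.

In both cases $0<y\le2\pi/\tau$. ∎

The last lemma uses only that $F$ is continuous and that $0$ is the left endpoint of its support.

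**Lemma A.4** For every $\vartheta\in(0,1/2)$, $\limsup_n\mathbf P(E_n(\vartheta))>0$.

**Proof:** We first show that three independent points from any continuous law satisfy $d_1/d_2\notin(\vartheta,1-\vartheta)$ with probability at least $\binom m3^{-1}$, where $m=\lceil2/\vartheta\rceil+1$. Among $m$ distinct points with range $R$, some adjacent pair is at distance at most $\vartheta R/2$. Adding a suitable extreme point to this pair gives a triple with range at least $R/2$. That triple has the required property, and the claim follows by exchangeability.

For $t>0$, let $x_t$ maximise $F(x)e^{-tx}$. Then

$$F(y)\le F(x_t)e^{t(y-x_t)}\qquad\text{for all real }y \tag{A.13}$$

For each $y>0$ this gives $x_t\le y+t^{-1}\log(1/F(y))$. Hence $x_t\to0$ and $n=\lfloor1/F(x_t)\rfloor\to\infty$ as $t\to\infty$. We use these sample sizes.

Fix an integer $j\ge8$ with $6e^{2-j/4}\le\vartheta$. By (A.13), the interval $(x_t-1/t,x_t]$ has mass at least $F(x_t)/2$. It therefore contains an interval $I_t$ of length $1/(jt)$ and mass at least $F(x_t)/(2j)$. Consider the event that three observations lie in $I_t$ and all the others exceed $x_t+1/t$. By (A.13), its probability is at least

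$$\binom n3\Big(\frac{F(x_t)}{2j}\Big)^3\big(1-eF(x_t)\big)^{n-3}$$

which has a positive limit.

Condition on this event and on the indices of the three observations. They are then independent with a common continuous law, and independent of the others. Let $\Sigma$ be the sum of $e^{-2t(Y_i-x_t)}$ over the others. By (A.13), for large $t$ its conditional mean is at most

$$\frac n{1-eF(x_t)}\int_{x_t}^\infty2te^{-2t(y-x_t)}F(y)\,dy\le\frac{2nF(x_t)}{1-eF(x_t)}\le3$$

So, with conditional probability at least $\frac12\binom m3^{-1}$, we have both $\Sigma\le6$ and $d_1/d_2\notin(\vartheta,1-\vartheta)$. In that case $d_2\le1/(jt)$ and $d_k\ge Y_{(k+1)}-x_t>1/t$ for $k\ge3$. Therefore

$$\sum_{k\ge3}e^{-d_k/(4d_2)}\le e^{2-j/4}\,\Sigma\le\vartheta$$

∎

**Proof of Theorem 3.3:** By Lemma A.1, $\sigma_n/\log n\to\infty$ and the upper limit in (3.1) is at most $B$, almost surely.

Fix $\delta\in(0,B/6)$. Take $\varepsilon$ from Lemma A.2, and then $\vartheta$ from Lemma A.3. Almost surely $1/(20d_2)\to\infty$ and $\log(2\pi/d_1)=o(\sigma_n)$. Hence, almost surely for all large $n$,

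$$E_n(\vartheta)\quad\text{implies}\quad\int_0^B|W|\ge e^{(B-6\delta)\sigma_n} \tag{A.14}$$

By Lemma A.4, $E_n(\vartheta)$ occurs infinitely often with positive probability. So the upper limit in (3.1) is at least $B-6\delta$ with positive probability.

Both $\Phi_n$ and $\sigma_n$ are symmetric in $Y_1,\dots,Y_n$, so this upper limit is unchanged by finite permutations of the observations. By the Hewitt–Savage zero–one law it is almost surely constant. Letting $\delta\downarrow0$ proves (3.1).

Finally, (A.14), Lemma A.4 and $\sigma_n/\log n\to\infty$ give $\limsup_n\mathbf P(\|\Phi_n-\Phi\|_B>n^{K+1})>0$ for every $K$. ∎

**Proof of Theorem 3.5:** The upper bound in (3.2) is Lemma A.1. For the lower bound we show that, for each $\delta$, the hypotheses of Lemma A.2 hold with probability tending to one.

In cases (i) and (ii), with $\alpha=0$ in case (i), we have $\psi(rs)-\psi(s)\to\alpha\log r$ for $r>0$. Thus $\phi$ is regularly varying at infinity with index $-\alpha h$. Karamata's Tauberian theorem (Bingham *et al.*, 1987, section 1.7) gives

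$$F(y)\sim\frac{\phi(1/y)}{\Gamma(1+\alpha h)},\qquad y\downarrow0 \tag{A.15}$$

*Step 1: case (i).* Here $F$ is slowly varying at $0$. The ratio $F(Y_{(2)})/F(Y_{(3)})$ has the $\mathrm{Beta}(2,1)$ law for every $n$, and $Y_{(3)}\to0$. Slow variation therefore forces

$$d_1/d_2\le Y_{(2)}/Y_{(3)}\xrightarrow{P}0$$

For $k\ge3$ we have $d_k/d_2\ge Y_{(k+1)}/Y_{(3)}$. Given $Y_{(3)}=y$, the sum in $E_n(\vartheta)$ thus has mean at most

$$\frac{nF(y)}{1-F(y)}\int_1^\infty\frac14e^{-r/4}\Big(\frac{F(ry)}{F(y)}-1\Big)dr$$

The integral tends to zero as $y\downarrow0$ by dominated convergence, since $F(ry)\le e^{r/8}\phi(1/(8y))\lesssim e^{r/8}F(y)$. Also $nF(Y_{(3)})=O_P(1)$. Hence $\mathbf P(E_n(\vartheta))\to1$, and (A.14) proves (3.2).

*Step 2: the lower tail in cases (ii) and (iii).* We find constants $m_n$ such that $M_n(z)=nF(m_n+z/t_n)$ satisfies

$$M_n(z)\to M(z),\qquad M_n(z)\lesssim e^{rz},\qquad z\in\mathbb R \tag{A.16}$$

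In case (ii) we will have $M(z)=\max(z,0)^{\alpha h}$, with any fixed $r>0$. In case (iii) we will have $M(z)=e^z$ and $r=1$.

In case (ii), take $m_n=0$. Then (A.16) follows from (A.15) and the bound $F(z/t_n)\le e^{rz}\phi(rt_n)$.

In case (iii) we use exponential tilting, as in Jain & Pruitt (1987). Write $\bar\nu(x)=\nu(x,\infty)$. Karamata's theorems give, as $t\to\infty$ and for $j=1,2,3$,

$$\psi(t)\sim\Gamma(1-\beta)\bar\nu(1/t),\qquad\int(tx)^je^{-tx}\nu(dx)\sim\beta\,\Gamma(j-\beta)\bar\nu(1/t)$$

$$\int_{(0,1/t]}(tx)^2\nu(dx)\sim\frac\beta{2-\beta}\,\bar\nu(1/t)$$

Under the law $e^{-ty}F(dy)/\phi(t)$, the variable $Z=t(Y_1-h\psi'(t))$ has characteristic function

$$G_t(v)=\exp\Big\{h\int(e^{ivtx}-1-ivtx)e^{-tx}\nu(dx)\Big\}$$

Its variance $w_t$ is of exact order $\bar\nu(1/t)$, and the estimate for $j=3$ gives $G_t(v/\sqrt{w_t})\to e^{-v^2/2}$. Restricting the integral to $tx\le\min(1,1/|v|)$ and using Potter's bounds, we get

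$$-\log|G_t(v)|\gtrsim w_t\min(v^2,|v|^{\beta/2})$$

for large $t$. The convergence therefore holds in $L^1(dv)$. By Fourier inversion, the tilted density $p_t$ of $Z$ satisfies

$$\sup_z\Big|\sqrt{2\pi w_t}\,p_t(z)-e^{-z^2/(2w_t)}\Big|\to0$$

Under the original law, $Z$ has density $e^{-h(\psi(t)-t\psi'(t))}e^zp_t(z)$. By continuity, we can choose $t_n'\to\infty$ solving

$$ne^{-h(\psi(t)-t\psi'(t))}=\sqrt{2\pi w_t}$$

Then (A.16) holds with $t_n'$ in place of $t_n$ and $m_n=h\psi'(t_n')$. Since $t\psi'(t)\sim\beta\psi(t)$, we have $h(1-\beta)\psi(t_n')\sim\log n$. Hence $t_n'\sim t_n$, and we may replace $t_n$ by $t_n'$ in the rest of the proof.

*Step 3: alignment of the phases.* For each $n$, the ordered sample has the same law as $(F^{-1}(T_k/T_{n+1}))_{k\le n}$. We use this representation. Put $Z_{n,k}=t_n(Y_{(k)}-m_n)$, so that $M_n(Z_{n,k})=nT_k/T_{n+1}$. By (A.16), almost surely,

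$$t_nd_k\to z_k:=M^{-1}(T_{k+1})-M^{-1}(T_1),\qquad e^{-st_nd_k}\lesssim T_{k+1}^{-s/r}$$

for each $s>0$, with a random constant independent of $n$ and $k$.

Let $s_*=0$ in case (ii) and $s_*=1$ in case (iii). By dominated convergence,

$$Q_n(st_n)\to Q(s):=\sum_ke^{-sz_k},\qquad s>s_*$$

The function $Q$ decreases continuously from $\infty$ to $0$ on $(s_*,\infty)$. Consequently

$$\sigma_n/t_n\to S,\qquad\text{where }Q(S)=1 \tag{A.17}$$

Let $A_\infty=\sum_kz_ke^{-Sz_k}$. Choose $\theta>0$ so small that $S-2\theta>s_*$ and

$$\sum_kz_ke^{-Sz_k}(e^{2\theta z_k}-1)<A_\infty/4$$

Any finite set of the $z_k$ has a joint density, so almost surely they are linearly independent over $\mathbb Q$. By Kronecker's theorem, any finite number of the phases $e^{-iyz_k}$ can be brought arbitrarily close to $-1$ at the same time. Hence there is a real $y$ with

$$\sum_k(1+\theta z_k)e^{-Sz_k}|1+e^{-iyz_k}|<\varepsilon\theta A_\infty$$

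By dominated convergence again, $\omega=\theta t_n$ and $\xi=yt_n$ satisfy all the hypotheses of Lemma A.2 for large $n$. For the original sample, those hypotheses thus hold with probability tending to one. This proves (3.2).

By (A.17), $(Bt_n)^{-1}\log\|\Phi_n-\Phi\|_B$ converges in distribution to $S$. In case (ii), the equation $Q(S)=1$ is (3.3).

*Step 4: the law of $S$ in case (iii).* Here $z_k=\log(T_{k+1}/T_1)$ and $S>1$. For $x>1$, the event $S<x$ says that one of the numbers $T_k^{-x}$ exceeds the sum of all the others. Its probability is classical (see Pitman & Yor, 1997), and can be computed as follows.

The sum $R=\sum_kT_k^{-x}$ satisfies $\mathbf Ee^{-vR}=\exp\{-\Gamma(1-1/x)v^{1/x}\}$. At most one term can exceed the sum of the others, so Mecke's formula gives

$$\mathbf P(S<x)=\int_0^\infty\mathbf P(t^{-x}>R)\,dt=\mathbf ER^{-1/x}$$

Finally,

$$\mathbf ER^{-1/x}=\frac1{\Gamma(1/x)}\int_0^\infty v^{1/x-1}\,\mathbf Ee^{-vR}\,dv=\frac1{\Gamma(1+1/x)\Gamma(1-1/x)}=\frac x\pi\sin\frac\pi x$$

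This proves (3.4). ∎

**Proof of Proposition 3.6:** Take $0<x_1<\min(a,1)/2$ and $x_{j+1}=\exp(-x_j^{-2})$. Let $\nu=h^{-1}\sum_j\delta_{x_j}$. Then $\mu\le2x_1/h<c$, and an increment has the form $\sum_jN_jx_j$ with independent Poisson variables $N_j$ of mean one.

Let $n=\lfloor e^j\rfloor$. With probability bounded away from zero as $j\to\infty$, all of the following hold:

- exactly three observations have $N_1=\dots=N_{j-1}=0$;
- their values of $N_j$ are $0$, $1$ and $2$;
- each of them has $\sum_{i>j}N_ix_i\le4x_{j+1}$.

On this event, $d_1=x_j+O(x_{j+1})$, $d_2=2x_j+O(x_{j+1})$ and $d_k\ge x_{j-1}/2$ for $k\ge3$. It follows that $1/(4x_j)\le\sigma_n\le1/x_j$ for large $j$.

Put $\sigma'=x_j^{-1/2}$ and $H=x_{j+1}^{-1/2}$. On the rectangle $\sigma'\le\operatorname{Re}s\le\sigma_n+1$, $|\operatorname{Im}s|\le H$, we have, with $\zeta=e^{-sx_j}$,

$$f(s)=1+\zeta+\zeta^2+O\big(Hx_{j+1}+ne^{-\sigma'x_{j-1}/2}\big)=1+\zeta+\zeta^2+o(x_j)$$

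Now $1+\zeta+\zeta^2=(1-e^{2\pi i/3}\zeta)(1-e^{-2\pi i/3}\zeta)$, and both factors have real part at least $1-|\zeta|\ge x_j^{1/2}/2$. Hence $D$ continues analytically to the rectangle, and there

$$|D(s)-bs|\lesssim\log(1/x_j)=o(\sigma')$$

In (A.2), move the part of the line with $|\operatorname{Im}s|\le H$ to $\operatorname{Re}s=\sigma'$. Since $\sigma_n=o(\log H)$, this gives

$$\sup_{u\le B}|W(u)|\lesssim e^{B\sigma'}+\sigma_n^2H^{-1}e^{B(\sigma_n+1)}\lesssim e^{B\sigma'}$$

But $\sigma'=o(\sigma_n)$, so (3.2) fails. ∎
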